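# Nonlinear Causal Relations Can Be Reversed to Exponential Accuracy by Adding Downstream Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinearity is known to identify causal direction in additive noise models. It is therefore natural to hope that, in a system mixing linear and nonlinear relations, the clearly nonlinear relations can be oriented without assumptions on noise variances. This paper shows that no polynomial sample size suffices. Take any analytic additive noise model and any variable $x$ in it. We add $m+2$ downstream variables with uniformly Lipschitz mechanisms and inverse-polynomial noise variances. The result is within total variation $e^{-m}$ of an additive noise model in which $x$ causes nothing. A longer construction imitates every ordering of the original variables, together with its predictions for randomized experiments. The exponent is governed by the parent score of CaPS: if noise precision plus total outgoing parent score is at most $H$ at every node, orienting the fixed relation $y=\tanh x+\epsilon$ takes between $e^{cH/\log H}$ and $e^{CH}$ samples in the worst case. The obstruction persists when all noise variances but one are equal.

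## 1 Introduction

Observational data do not determine a causal graph without restrictions on the model. The additive noise model (ANM) is one of the most widely used restrictions. If $x$ and $\epsilon$ are independent Gaussians and $y=f(x)+\epsilon$ with $f$ nonlinear, no ANM from $y$ to $x$ has the same distribution [2]. Multivariate versions of this fact [3, 4] underlie ordering-based algorithms such as SCORE [5].

Real systems contain relations of every degree of nonlinearity. Xu et al. [1] proposed CaPS for this setting. Its guarantee requires either noise variances that do not decrease along the causal order, or sufficiently large causal effects as measured by a *parent score*. They ask how far these conditions can be relaxed. Linear Gaussian relations cannot always be oriented, so the most one could hope for without such conditions is to orient the clearly nonlinear relations, whatever the rest of the system looks like.

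We show that this goal can be exponentially out of reach. The relation $y=\tanh x+\epsilon$ is oriented by a constant number of samples when $x$ and $y$ are the whole system. After suitable effects of $x$ and $y$ are added, a second ANM explains the data to exponential accuracy, and in it $x$ has no effects at all. The original equations are untouched, and the learner may be told both candidate models exactly. So the difficulty comes neither from weakness of the edge in question nor from nonparametric estimation.

**Contributions.** 1) Any variable of any analytic ANM can be disguised as a leaf, with error $e^{-m}$, by $m+2$ downstream variables (Theorem 1). 2) A single extension imitates all orderings of the original variables, including their interventional distributions (Theorem 2). 3) A converse shows that the total parent score determines the worst-case exponent up to a logarithm (Theorem 3). 4) Exempting one node from the equal-variance assumption changes the separation between models from polynomial to nearly exponential (Corollary 2 and Proposition 1).

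## 2 Related Work

**Identifiability of SEMs.** Exact identifiability is known for non-Gaussian linear models [6], equal-variance Gaussian models [7] and nonlinear ANMs [2, 3]. Rothenhäusler et al. [4] characterize the equivalence class when mechanisms are sums of linear and nonlinear univariate terms. AdaScore [8] handles mixed mechanisms under an identifiability assumption. These results concern equality of distributions, and we study how close two different models can come.

**Finite-sample causal discovery.** Guarantees for nonlinear models assume a margin throughout the graph: a likelihood gap [9], a curvature bound on the edges [10], a residual variance gap [11], or a Fisher information gap [12]. Known lower bounds and failures of uniform consistency concern linear Gaussian models, weak edges or near-unfaithfulness [13, 14, 15]. To our knowledge, no superpolynomial two-point lower bound was known for a fixed nonlinear relation in a model with polynomially bounded parameters.

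**Borrowed ideas.** Resampling a variable given auxiliary variables is data augmentation [16], whose transition operator is positive [17]. The exchangeability of a variable with a conditionally independent copy also underlies knockoffs [18]. Theorem 2 is reminiscent of time reversal for diffusions [19]. The use of smoothing by convolution as a causal asymmetry appears in [20]. The new ingredient is an augmentation that uses only additive Gaussian noise in *both* directions and is exponentially accurate.

## 3 Preliminaries

### 3.1 Structural Equation Model

An ANM consists of a DAG and equations

$$x_i=f_i(pa_i(x))+\epsilon_i \tag{1}$$

with independent noises. It is *Gaussian* if $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$ for all $i$. We call $\sigma_i^{-2}$ the noise precision. A model and its distribution are denoted by the same letter.

We fix an ANM on $k$ variables $u=(u_1,\dots,u_k)$, called the *core*. An *extension* keeps the core equations and adds variables with Gaussian noise. No added variable is a cause of a core variable, so all causal effects within the core are unchanged.

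Norms and Lipschitz constants are Euclidean. The constants $c,C>0$ depend only on the core unless stated otherwise. If $\mathrm{TV}(P,Q)\le\varepsilon$, any test between $P$ and $Q$ with both error probabilities at most $1/3$ needs at least $1/(3\varepsilon)$ samples.

### 3.2 Parent Score

In a smooth Gaussian ANM with density $p$,

$$-\partial_j^2\log p=\frac1{\sigma_j^2}+\sum_{i\in ch(j)}\frac{(\partial_jf_i)^2}{\sigma_i^2}-\sum_{i\in ch(j)}\frac{\epsilon_i\,\partial_j^2f_i}{\sigma_i^2}. \tag{2}$$

SCORE selects as a leaf a node for which (2) has minimal variance. CaPS selects a node for which it has minimal mean. That mean is

$$J_j=\frac1{\sigma_j^2}+\sum_{i\in ch(j)}\mathcal P_{i,j},\qquad \mathcal P_{i,j}=\frac{\mathbb E[(\partial_jf_i)^2]}{\sigma_i^2}, \tag{3}$$

where $\mathcal P_{i,j}$ is the parent score [1]. Our construction uses the first sum in (2) to cancel the fluctuations of the second.

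## 4 Reversing Causal Relations

### 4.1 Disguising a Cause as a Leaf

**Assumption 1 (Analytic core).** The core has density $p=e^{-V}$, and there are $\rho\in(0,1]$ and $\alpha,\gamma,C_0>0$ such that:

*(i)* $V$ extends holomorphically to $\{u\in\mathbb C^k:|\mathrm{Im}\,u|<2\rho\}$, where $|V(u)|\le C_0(1+|u|^\alpha)$.

*(ii)* $\mathbb E\exp(\gamma|u|^\alpha)<\infty$.

Suppose the mechanisms extend holomorphically to such a tube with bounded gradient. Examples are linear functions, $\sin$, $\tanh$ networks, finite Gaussian kernel expansions and their sums. Then Assumption 1 holds with $\alpha=2$ for Gaussian noise and with $\alpha=1$ for logistic noise. It therefore covers nonlinear Gaussian, linear non-Gaussian and mixed cores.

**Theorem 1.** *Let the core satisfy Assumption 1, and let $x$ be any of its variables. For all large $m$ there is an extension $P$ by $m+2$ variables, the last of which is a leaf $x'$, with the following properties.*

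*(a) The added mechanisms are $C^\infty$ and $C$-Lipschitz. Their noise precisions are positive integers with sum at most $Cm\log m$.*

*(b) Let $Q$ be the ANM obtained from $P$ by exchanging the names $x$ and $x'$, so that $x$ is a leaf of $Q$. Then*

$$\mathrm{TV}(P,Q)\le e^{-m}.$$

A near-copy of $x$ cannot achieve this. If $x$ is standard Gaussian and $x'=x+\mathcal N(0,1/T)$, then $O(T^2)$ samples reveal which of the two has the larger variance.

*Proof outline (full proof in Appendix A.1).* Write $u=(x,w)$. We add children of $x$ until its conditional law given everything else is almost exactly Gaussian with constant variance. A second draw $x'$ from that Gaussian is then an additive noise leaf, and it is almost exchangeable with $x$.

The first child $z_0$ is a noisy measurement of $x$. Put $t=x-z_0$, and let $R_0(t)$ be the non-affine part of $V(z_0+t,w)$. The $i$-th further child has precision $\lambda_i$ and mechanism $t+g_i(t)$, chosen so that

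$$\tfrac{\lambda_i}{2}(t+g_i)^2=\tfrac{\lambda_i}{2}t^2-R_{i-1}.$$

Its likelihood cancels $R_{i-1}$ exactly. Its cross term creates a new remainder $R_i$, which is roughly the non-affine part of $z_iR_{i-1}(t)/t$. On a fixed complex disc these remainders decay geometrically. Algorithm 1 lists the steps.

**Algorithm 1: Refreshing the coordinate $x$**

**Input:** a state $(x,w)$ and an integer $m$. **Output:** variables $z_0,\dots,z_m,x'$ and the new state $(x',w)$.

1. For a large integer constant $A$, set $N=Am$, $\lambda_i=\lceil N/i\rceil$, $\Lambda=\sum_{i=1}^m\lambda_i$ and $T=2\Lambda$.
2. Draw $z_0=x+\mathcal N(0,1/\Lambda)$. Put $t=x-z_0$ and $R_0(t)=V(z_0+t,w)-V(z_0,w)-t\,\partial_xV(z_0,w)$.
3. For $i=1,\dots,m$, set
$$g_i(t)=t\left(\sqrt{1-\frac{2R_{i-1}(t)}{\lambda_it^2}}-1\right),$$
draw $z_i=t+g_i(t)+\mathcal N(0,1/\lambda_i)$, and set $R_i(t)=-\lambda_iz_i\big(g_i(t)-g_i'(0)t\big)$.
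4. Draw $x'=z_0+\ell+\beta+\mathcal N(0,1/T)$, where
$$\ell=\frac1T\sum_{i=1}^m\lambda_iz_i,\qquad \beta=\frac1T\Big(\sum_{i=1}^m\lambda_iz_ig_i'(0)-\partial_xV(z_0,w)\Big).$$

In the sampling equations, $g_i$ and $\beta$ are multiplied by smooth cutoffs, specified in Appendix A.1.

### 4.2 Imitating Every Causal Order

Theorem 1 removes causal effects. Repeating the refresh also creates effects in any desired direction.

**Theorem 2.** *Let the core satisfy Assumption 1. For all large $d$ there is an extension $P$ on $d$ variables with the following property. For every ordering $\tau$ of the core variables, there is an ANM $Q_\tau$ on the same $d$ variables such that:*

*(a) $\mathrm{TV}(P,Q_\tau)\le\exp(-cd^{1/3})$.*

*(b) Some topological order of $Q_\tau$ lists the core variables in the order $\tau$.*

*(c) Fix a set $S$ of core variables and densities $\nu_j$ for $j\in S$. If each $u_j$ with $j\in S$ is independently randomized according to $\nu_j$ in $Q_\tau$, the law of the core converges in total variation, as $d\to\infty$, to*

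$$\prod_{j\in S}\nu_j(u_j)\prod_{j\notin S}p\big(u_j\mid u_i:\ i\text{ precedes }j\text{ in }\tau\big). \tag{4}$$

*Each of these models consists of one copy of the core equations and $d-k$ equations with smooth $C$-Lipschitz mechanisms and Gaussian noise variances in $[1/d,1]$.*

The proof is in Appendix A.2. For the core $x\to y$, the model $P$ says that randomizing $x$ moves $y$ according to $p(y\mid x)$ and that randomizing $y$ does nothing to $x$. The model $Q_{(y,x)}$ says that randomizing $x$ does nothing to $y$ and that, in the limit, randomizing $y$ moves $x$ according to $p(x\mid y)$. These are the two readings that the additive noise assumption is meant to distinguish.

### 4.3 Sample Complexity and the Parent Score

Consider the core

$$x\sim\mathcal N(0,1),\qquad y=f(x)+\mathcal N(0,1). \tag{5}$$

**Theorem 3.** *Let $P$ extend (5). Let $Q$ be any Gaussian ANM on the same variables in which $x$ is not an ancestor of $y$ and has noise precision at most $H$, where $H\ge1$.*

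*(a) If $f$ is continuous and not affine, then $\mathrm{TV}(P,Q)\ge e^{-CH^2}$.*

*(b) If $f=\tanh$ and $H$ is large, then $\mathrm{TV}(P,Q)\ge e^{-7H}$. This separation is attained by one bounded statistic of $(x,y)$ that depends only on $H$.*

The proof is in Appendix A.3. By part (a), the direction of (5) is identifiable in every extension, in any dimension. The theorems above thus concern an identifiable feature.

**Corollary 1.** *Let $f=\tanh$. Among Gaussian ANMs with $\max_jJ_j\le H$, consider testing extensions of (5) against models in which $x$ is not an ancestor of $y$. For large $H$, the minimax sample size $n^*(H)$ satisfies*

$$e^{cH/\log H}\le n^*(H)\le e^{CH}.$$

*Proof.* By (3) and Theorem 1(a), both models of Theorem 1 have $\max_jJ_j\le Cm\log m$. Taking $m$ of order $H/\log H$ gives the lower bound. For the upper bound, (3) bounds the noise precision of $x$ by $H$, so it suffices to average the statistic of Theorem 3(b). ∎

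## 5 Consequences for Existing Criteria

**Equal variances.** The variance condition of CaPS includes equal variances. A single exception is already enough for the obstruction.

**Corollary 2.** *Let the core be Gaussian with unit noise variances and satisfy Assumption 1. For all large $d$ it has an extension $P$ on $d$ variables, with $C$-Lipschitz added mechanisms, in which every noise variance equals $1$ except that of a leaf $x'$, which is at least $1/d$. Exchanging $x$ and $x'$ gives $Q$ with $\mathrm{TV}(P,Q)\le\exp(-cd/\log d)$.*

*Proof.* Replace each of $z_0,\dots,z_m$, of precision $\lambda$ say, by $\lambda$ variables with the same mechanism and unit noise. Let its children read their mean. The means have the original joint law. The deviations from the means are independent of all means and other variables, so the total variation is unchanged. There are now $k+T+1=O(m\log m)$ variables. Choose $m$ of order $d/\log d$ and pad with isolated variables. ∎

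With no exception the separation is polynomial, as proved in Appendix A.4.

**Proposition 1.** *Let $P$ and $Q$ be Gaussian ANMs on $d$ variables with all noise variances equal to $1$. If $P$ extends (5) with $f$ continuous and nonconstant, and $x$ is not an ancestor of $y$ in $Q$, then $\mathrm{TV}(P,Q)\ge c/d$.*

**Non-weak causal effects.** The other condition of CaPS asks that $\sum_i\mathcal P_{i,j}\ge\sigma_{\min}^{-2}-\sigma_j^{-2}$ at every non-leaf $j$. It gives no protection. For a Gaussian core and large $m$, give each variable $v$ in Theorem 1 a private child $v+\mathcal N(0,1/T)$. The total variation is unchanged. In both models every non-leaf now has total parent score at least $T=\sigma_{\min}^{-2}$.

**Curvature margins.** The nonlinear parts $g_i$ decay geometrically in $i$, so the added relations range from nonlinear to almost exactly linear. A margin imposed on all edges excludes this example. Theorem 1 shows that a margin on the edges of interest cannot replace it.

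**Larger model classes.** The lower bounds on sample size apply to every class containing these ANMs, including location-scale and post-nonlinear models.

## 6 Conclusion

Nonlinearity identifies causal direction in additive noise models, but the identification can be exponentially ill-conditioned in the number of variables. In the worst case, polynomially many samples leave every ordering of a given analytic core plausible.

The results are worst-case statements. The added mechanisms are tuned to the core, and we make no claim about typical systems. Two questions remain. (1) The construction uses interactions and growing in-degree, and we do not know whether either is necessary. (2) The exponents in Corollary 1 differ by a factor $\log H$.

## Appendix A: Theoretical Analysis

### A.1 The Proof of Theorem 1

**Parameters and domains.** Use the notation of Algorithm 1. Write $v=(z_0,w)$ and $z=(z_1,\dots,z_m)$. For $z$ and its initial segments, define

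$$\|z\|_*^2=\frac1N\sum_i\lambda_i|z_i|^2,\qquad\text{so that}\qquad \sum_i\frac{|z_i|^2}{i}\le\|z\|_*^2\le|z|^2 .$$

Let $b=1+(2m/\gamma)^{1/\alpha}$, and consider the complex domains

$$\mathbb D=\{|t|<\rho\},\qquad \mathcal U=\{|\mathrm{Re}\,v|<4b,\ |\mathrm{Im}\,v|<\rho\},\qquad \mathcal Z_i=\{z\in\mathbb C^i:\|z\|_*<\rho/16\}.$$

Assumption 1(i) gives $|V(z_0+t,w)|\le C_1m$ on $\mathbb D\times\mathcal U$, with $C_1$ independent of $A$. Fix an integer $A\ge12\max(C_1,128^2)/\rho^2$. By Cauchy's estimate,

$$|V(z_0+t,w)|\le \frac{N\rho^2}{12},\qquad |\partial_xV(v)|\le \frac{N\rho}{12},\qquad |R_0|\le \frac{N\rho^2}4. \tag{6}$$

Also $N\le\Lambda\le Cm\log m$. The added precisions are integers with sum $2T=4\Lambda$.

On $\mathcal Z_i$, the AM–GM inequality gives

$$\prod_{l\le i}|z_l|^2=i!\prod_{l\le i}\frac{|z_l|^2}{l}\le \frac{i!}{i^i}\|z\|_*^{2i}\le(\rho/16)^{2i}. \tag{7}$$

**Decay of the remainders.** We claim that $R_i$ is holomorphic on $\mathbb D\times\mathcal U\times\mathcal Z_i$, is real at real points, vanishes to second order at $t=0$, and satisfies

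$$\sup_{t\in\mathbb D}|R_i|\le\frac{N\rho^2}{4}\prod_{l\le i}\frac{4|z_l|}{\rho}\le\frac{N\rho^2}{4}\,4^{-i}. \tag{8}$$

The second inequality follows from (7), and the case $i=0$ is (6). Assume the claim for $i-1$, and let $M=\sup_{t\in\mathbb D}|R_{i-1}|$ with the other arguments fixed. The function $R_{i-1}/t^2$ is holomorphic, and by the maximum principle

$$\left|\frac{2R_{i-1}(t)}{\lambda_it^2}\right|\le\frac{2M}{\lambda_i\rho^2}\le\kappa_i:=\frac i2\,4^{1-i}\le\frac12 .$$

So the principal square root in Algorithm 1 is holomorphic, and it is real at real points. Since $|\sqrt{1-\zeta}-1|\le|\zeta|$ for $|\zeta|<1$,

$$\left|\frac{g_i(t)}{t}\right|\le\frac{2M}{\lambda_i\rho^2}\le\kappa_i. \tag{9}$$

This includes the value $g_i'(0)$ at $t=0$. Hence $R_i$ vanishes to second order at $0$, and

$$|R_i|\le\lambda_i|z_i|\cdot2\rho\cdot\frac{2M}{\lambda_i\rho^2}=\frac{4|z_i|}{\rho}M.$$

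This proves the claim.

By Cauchy–Schwarz, $T^{-1}\sum_i\lambda_i|z_i|\le T^{-1}\sqrt{\Lambda N}\,\|z\|_*\le\|z\|_*/2$. With (6) and (9), this gives on $\mathcal U\times\mathcal Z_m$

$$|\ell|\le\frac{\|z\|_*}2,\qquad|\beta|\le\frac{\|z\|_*}4+\frac\rho{24}. \tag{10}$$

**Global mechanisms.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For real arguments set

$$\tilde g_i=g_i\;\chi\Big(\frac{4|t|}\rho\Big)\chi\Big(\frac{|v|}b\Big)\chi\Big(\frac{64\|z_{<i}\|_*}\rho\Big),\qquad \tilde\beta=\beta\;\chi\Big(\frac{|v|}b\Big)\chi\Big(\frac{64\|z\|_*}\rho\Big),$$

where $z_{<i}=(z_1,\dots,z_{i-1})$, and extend both by zero. The model $P$ adds the equations

$$z_0=x+e_0,\qquad z_i=t+\tilde g_i+e_i,\qquad x'=z_0+\ell+\tilde\beta+e',$$

where $t=x-z_0$ and the noises $e_0,e_i,e'$ have precisions $\Lambda,\lambda_i,T$. The system is acyclic because $\tilde g_i$ depends only on $x,w,z_0,\dots,z_{i-1}$.

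Around each point in the support of the cutoffs, the open complex Euclidean ball of radius $\rho/32$ lies in the domain of holomorphy. There $|g_i|,|\beta|\le\rho$, by (9) and (10). Cauchy's estimate along complex lines therefore bounds every unit directional derivative by $32$. The cutoffs have gradients of norm $O(1/\rho)$, and $|\nabla\ell|\le1/2$. This proves (a).

**The joint density.** Let $t'=x'-z_0$ and

$$\mathcal E=\{|v|\le b,\ \ \|z\|_*\le\rho/64,\ \ |t|\le\rho/4,\ \ |t'|\le\rho/4\}.$$

This set is invariant under exchanging $x$ and $x'$, and all cutoffs equal $1$ on it. The definitions of $g_i$ and $R_i$ give the exact identity

$$\frac{\lambda_i}2(z_i-t-g_i)^2=\frac{\lambda_i}2z_i^2+\frac{\lambda_i}2t^2-\lambda_iz_i\big(1+g_i'(0)\big)t+R_i(t)-R_{i-1}(t).$$

Sum over $i$ and add $V(z_0+t,w)+\Lambda t^2/2$. The remainders telescope, and $R_0$ cancels. With $\mu=\ell+\beta$, the negative log-density of $P$ on $\mathcal E$ is therefore

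$$W(v,z)+\frac T2(t-\mu)^2+\frac T2(t'-\mu)^2+R_m(t), \tag{11}$$

where $W$ and $\mu$ involve neither $x$ nor $x'$. The negative log-density of $Q$ is (11) with $R_m(t')$ in place of $R_m(t)$. By (8),

$$\mathrm{TV}(P,Q)=\mathbb E_P\Big(1-\frac{dQ}{dP}\Big)_+\le P(\mathcal E^c)+\frac{N\rho^2}2\,4^{-m}. \tag{12}$$

**The exceptional set.** Under $P$, the variable

$$\xi=\Lambda e_0^2+\sum_{i=1}^m\lambda_ie_i^2+Te'^2$$

is $\chi^2_{m+2}$. So $P(\xi>12m)\le2^{(m+2)/2}e^{-3m}\le e^{-2m}$ for $m\ge2$. Assumption 1(ii) gives $P(|u|>b-1)\le Ce^{-2m}$.

Suppose neither event occurs. Since $t=-e_0$ and $\sqrt{\xi/N}\le\sqrt{12/A}\le\rho/128$, we have $|t|,|e'|\le\rho/128$ and $|v|\le b$. By (9), $|\tilde g_i|\le|t|/2$ everywhere, so

$$\|z\|_*\le\tfrac32|t|\sqrt{\Lambda/N}+\|(e_1,\dots,e_m)\|_*\le2\sqrt{\xi/N}\le\rho/64.$$

Then (10) gives $|t'|=|\mu+e'|\le\rho/4$, so $\mathcal E$ occurs. Thus (12) is at most $Ce^{-2m}+Cm4^{-m}$, which is below $e^{-m}$ for large $m$. ∎

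### A.2 The Proof of Theorem 2

A *refresh* of coordinate $j$ applies the equations of Appendix A.1 to the current state, with that coordinate as $x$, and then replaces it by $x'$. We use the same $A$ for all coordinates. A *sweep* of $B\subseteq\{1,\dots,k\}$ refreshes each coordinate of $B$ once, in a fixed order.

**Lemma 1.** *Fix $B$ and an absolutely continuous law $\eta$ on $\mathbb R^k$. Start from $\eta$ and perform $m^2$ sweeps of $B$. As $m\to\infty$, the law of the state converges in total variation to $\eta(u_{-B})\,p(u_B\mid u_{-B})$.*

*Proof.* Markov kernels contract total variation, so we may assume that $\eta=\phi p$ with $\phi$ bounded. Constants in this proof may depend on that bound and on the cube chosen below.

**Exact kernels.** Define an *exact* refresh by drawing $x'$ from the true conditional law of $x$ given $(w,z_0,z)$, computed under $u\sim p$. Theorem 1, applied to the marginal of $(w,z_0,z,x')$, shows that the joint laws produced by an exact and an actual refresh from $u\sim p$ differ by at most $e^{-m}$.

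An exact refresh of coordinate $j$ acts on densities relative to $p$ by

$$K_j\phi=\mathbb E\big[\,\mathbb E[\phi(u)\mid w,z_0,z]\,\big|\,u\big].$$

This operator is self-adjoint on $L^2(p)$, satisfies $0\preceq K_j\preceq I$, and does not increase the supremum norm. Replacing all refreshes by exact ones therefore costs $O(m^2e^{-m})$ in total variation.

**A density of small energy.** Let $\mathcal D_j(\psi)=\langle\psi,(I-K_j)\psi\rangle$. This is half the mean squared change of $\psi$ under an exact refresh from $p$. The spectral theorem gives

$$\|\psi-K_j\psi\|^2\le\mathcal D_j(\psi)\le\|\psi\|^2-\|K_j\psi\|^2 .$$

One of the $m^2$ sweeps lowers the squared norm by at most $C/m^2$. Let $\psi$ be the density at its start. All densities within that sweep lie within $C/m$ of $\psi$. Since $\sqrt{\mathcal D_j}$ is a seminorm bounded by the norm,

$$\mathcal D_j(\psi)\le C/m^2\qquad\text{for all }j\in B. \tag{13}$$

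**Local moves.** Fix a cube $D=[-r,r]^k$ and condition on $u\in D$. In an actual refresh, $x'-x=(\ell+\tilde\beta-t)+e'$. By (9),

$$|\ell+\tilde\beta-t|\le3|t|+\frac1T\Big|\sum_i\lambda_ie_i\Big|+\frac1T\sum_i\kappa_i\lambda_i|e_i|+\frac{|\partial_xV(v)|}T .$$

The first three terms have expectation $O(T^{-1/2})$, because $\lambda_i\le T$ and $\sum_i\kappa_i<\infty$. The last is $O(1/T)$ when $|t|\le1$. So for large $m$ the left side is at most $CT^{-1/2}$ with probability at least $1/2$.

The noise $e'\sim\mathcal N(0,1/T)$ is independent of it. Hence the conditional density of $x'-x$ is at least $c\sqrt T$ on $[-T^{-1/2},T^{-1/2}]$. As $p$ is bounded below on $D$, (13) gives

$$\sqrt T\int_D\int_{|h|\le T^{-1/2}}\big(\psi(u+h\mathbf e_j)-\psi(u)\big)^2dh\,du\le C\big(\mathcal D_j(\psi)+e^{-m}\big)\le\frac C{m^2},$$

where $\mathbf e_j$ is the $j$-th unit vector.

**Global moves.** Cut each segment of $D$ in direction $\mathbf e_j$ into $q=\lceil2r\sqrt T\rceil$ equal pieces. Cauchy–Schwarz and the substitution $h\mapsto h/q$ yield

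$$\iint_{u,\ u+h\mathbf e_j\in D}\big(\psi(u+h\mathbf e_j)-\psi(u)\big)^2dh\,du\le\frac{Cq^3}{m^2\sqrt T}\le\frac{CT}{m^2}\longrightarrow0 .$$

Thus, in $L^2(D)$, the function $\psi$ is within $o(1)$ of its average over coordinate $j$, for each $j\in B$. These averages are commuting orthogonal projections, so $\psi$ is within $o(1)$ of a uniformly bounded function of $u_{-B}$.

Since $r$ is arbitrary and $\psi$ is uniformly bounded, $\psi-\mathbb E_p[\psi\mid u_{-B}]\to0$ in $L^2(p)$. For $j\in B$, the contraction $K_j$ preserves conditional expectations given $u_{-B}$ and fixes functions of $u_{-B}$. The final density therefore converges to $\mathbb E_p[\phi\mid u_{-B}]$, which is the claim. ∎

**Construction for one ordering.** Relabel the coordinates so that $\tau=(1,\dots,k)$. Define $Q_\tau$ as follows. Generate an initial state by the core equations. Then, for $l=1,\dots,k$, run *stage $l$*, which consists of $m^2$ sweeps refreshing the coordinates $k,k-1,\dots,l$ in that order.

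Write $s^0,\dots,s^L$ for the successive states, where $L\le k^2m^2$. The variables holding the final state $s^L$ are named $u_1,\dots,u_k$. The variable $u_l$ is produced by the last refresh of stage $l$, which proves (b).

Define $P_\tau$ on the same variables by generating $s^L=u$ from the core equations and running the refreshes in reverse order. Refresh $i$ now takes $s^i$ as input and produces its auxiliary variables and $s^{i-1}$. This model is an extension of the core.

**Closeness.** For $0\le i\le L$, let $M_i$ draw $s^i\sim p$, run the refreshes after $i$ forward, and run refreshes $i,i-1,\dots,1$ backward. Then $M_0=Q_\tau$ and $M_L=P_\tau$.

Consider the block formed by $s^{i-1}$, $s^i$ and the auxiliary variables of refresh $i$. Its laws under $M_{i-1}$ and $M_i$ are the two laws of Theorem 1. The conditional law of all other variables given this block is the same in both. Hence $\mathrm{TV}(P_\tau,Q_\tau)\le Le^{-m}$.

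**Interventions.** Each refresh reads only the current state. Randomizing $u_l$ therefore replaces coordinate $l$ of the state, at the end of stage $l$, by an independent draw from $\nu_l$. This operation preserves absolute continuity and contracts total variation. By Lemma 1, stage $l$ acts in the limit by redrawing the coordinates $l,\dots,k$ from $p(\cdot\mid u_1,\dots,u_{l-1})$. Induction over the $k$ stages gives (4).

**All orderings together.** Let $P$ attach the added variables of all $k!$ models $P_\tau$ to a single core, with independent noises. Enlarge each $Q_\tau$ by attaching the variables belonging to the other orderings to $u_1,\dots,u_k$, with the same equations as in $P$. This changes neither the total variation bound nor the effect of interventions on the core.

There are $O(m^3)$ variables. Take $m=\lfloor cd^{1/3}\rfloor$ and pad with isolated variables. Then $Le^{-m}$ gives (a) after decreasing $c$, and all added precisions are at most $T\le d$. ∎

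### A.3 The Proof of Theorem 3

In $Q$, the noise of $x$ is independent of the parents of $x$ and of $y$ jointly. So we may write $x=U+G$, where $G\sim\mathcal N(0,1/H)$ is independent of $(U,y)$.

**(a)** The density $\varphi_H$ of $G$ satisfies $\varphi_H(r)^2=e^{Hh^2}\varphi_H(r-h)\varphi_H(r+h)$. For intervals $I$ and $B$, put $a_Q(s)=Q(x\in s+I,\ y\in B)$, and define $a_P$ likewise. Cauchy–Schwarz gives

$$a_Q(s)^2\le e^{Hh^2}a_Q(s-h)\,a_Q(s+h). \tag{14}$$

Since $f$ is continuous and not affine, there are $s,h$ with $\Delta=2f(s)-f(s-h)-f(s+h)\ne0$. Choose a bounded interval $I$ around $0$ so small that $|f-f(s')|\le|\Delta|/8$ on $s'+I$ for each $s'\in\{s-h,s,s+h\}$. Let $B=[Y,Y+1]$ with $Y=\operatorname{sign}(\Delta)\,C_2H$.

Under $P$, the pair $(x,y)$ has density $\varphi_1(x)\varphi_1(y)e^{yf(x)-f(x)^2/2}$. So at each of the three points,

$$\Big|\log a_P(s')-\log\!\int_B\varphi_1-Yf(s')\Big|\le\frac{|Y\Delta|}8+C,$$

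with $C$ independent of $Y$. It follows that

$$\log\frac{a_P(s)^2}{a_P(s-h)\,a_P(s+h)}\ge\frac{|Y\Delta|}2-4C>Hh^2+\log16$$

when $C_2$ is large. By (14), the three ratios $a_Q(s')/a_P(s')$ cannot all lie in $[1/2,2]$. Hence $\mathrm{TV}(P,Q)\ge\frac12\min_{s'}a_P(s')\ge e^{-CH^2}$.

**(b)** Let $\Psi=e^{4\mathrm iHx}\,\theta(y/H)$, where $\theta$ clips its argument to $[-1,1]$. Independence of $G$ gives $|\mathbb E_Q\Psi|\le e^{-8H}$.

Under $P$, removing the clipping changes the expectation by $O(e^{-H^2/4})$. Shifting the contour to $\mathrm{Im}\,x=\pi$ crosses only the simple pole of $\tanh$ at $\mathrm i\pi/2$, so for $\omega>0$

$$\mathbb E\big[e^{\mathrm i\omega x}\tanh x\big]=2\pi \mathrm i\,\varphi_1(\mathrm i\pi/2)\,e^{-\pi\omega/2}+O(e^{-\pi\omega}).$$

With $\omega=4H$ this gives $|\mathbb E_P\Psi|\ge cH^{-1}e^{-2\pi H}$. Since $|\Psi|\le1$ and $2\pi<7$, for large $H$

$$\mathrm{TV}(P,Q)\ge\tfrac12|\mathbb E_P\Psi-\mathbb E_Q\Psi|\ge e^{-7H}.\qquad∎$$

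### A.4 The Proof of Proposition 1

Let $S$ consist of $y$ and its ancestors in $Q$, so that $x\notin S$. Let $Z$ be half the sum over $S$ of the squared residuals from the mechanisms of $Q$. Then

$$\mathbb E_Qe^{-Z/d}=\kappa:=(1+1/d)^{-|S|/2}\ge e^{-1/2}.$$

Let $p'$ be the density of $P$ with the noise variances on $S$ changed to $d/(d+1)$. Let $q'$ be obtained from $p'$ by using the mechanisms of $Q$ on $S$. This system is acyclic because $S$ is ancestral in $Q$. With $a=1/(d+1)$, multiplying the Gaussian factors and applying Jensen's inequality gives

$$\mathbb E_Pe^{-Z/d}=\kappa\int (p')^{1-a}(q')^{a}\le\kappa\Big(\int\sqrt{p'q'}\Big)^{2a}.$$

Under $q'$, the variable $x$ is a root outside $S$, so it is independent of $y$. Under $p'$, we have $y=f(x)+\mathcal N(0,d/(d+1))$. The conditional mean of $\tanh y$ is then strictly increasing in $f(x)$, so $\mathrm{Cov}(\tanh f(x),\tanh y)>0$. By continuity, this covariance is at least some $c>0$ for all noise variances in $[1/2,1]$.

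Thus $\mathrm{TV}(p',q')\ge c$, and $\int\sqrt{p'q'}\le1-c'$ with $c'>0$ independent of $d$. Since $0\le e^{-Z/d}\le1$,

$$\mathrm{TV}(P,Q)\ge\kappa\big(1-(1-c')^{2a}\big)\ge\frac{2c'e^{-1/2}}{d+1}.\qquad∎$$
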